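\documentclass[reqno,10pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\Id}{\mathbb I}
\newcommand{\bs}{\mathbf s}

\begin{document}

\title[Sharp asymptotics in testing composite hypotheses]
{On sharp asymptotics of minimax error probabilities in testing smooth composite hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}
For two simple hypotheses, the small error probabilities of the best test are known up to a factor $1+o(1)$. The test is given by the Neyman--Pearson lemma, and its errors by the Bahadur--Rao expansion \cite{br, ch}. For composite hypotheses the general theory is logarithmic. Under regularity conditions the minimax error exponent is that of the hardest pair of simple hypotheses, and a likelihood ratio test attains it \cite{ho, bro, bor, pu, lly}.

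In the zone of moderate deviations, Ermakov found sharp lower bounds for a sample \cite{er03, er12} and for a signal in Gaussian white noise \cite{er13}; see \cite{er26} for recent logarithmic results. The bound for tests in \cite{er13} is restricted to a scalar parameter, with the remark that in higher dimension the answer is governed by the geometry of the two parameter sets. The purpose of this paper is to find this dependence.

For two convex sets of signals, the Neyman--Pearson test of the closest pair is exactly minimax \cite{bu}; see \cite{gjn} for other convex problems. Without convexity, there are refined asymptotics for the probability of a given region and for the errors of a given test \cite{bor, et, wo, il, ba}, and there are bounds on the shortcoming of likelihood ratio tests \cite{kal}. To our knowledge, the constant in the minimax risk has not been found for general nonconvex hypotheses.

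\smallskip
We find this constant for smooth models of a signal and of a sample, in both the moderate and the large deviation zones. The hypotheses are assumed smooth near the closest pairs, where corners are allowed. Each point of a closest pair must be the only point of its set closest to the other one, and must satisfy a second order condition. The minimax risk then equals the two-point bound multiplied by a factor $K\ge1$, given by a determinant maximization problem. A simple hypothesis with finitely many closest alternatives is covered as well.

For a single nondegenerate closest pair we give an explicit efficient test, and we show that the likelihood ratio test is efficient only when two curvature matrices coincide. Under a similar nondegeneracy condition we obtain the sharp minimax noncoverage probability of intervals of fixed length for a function of a multidimensional parameter.

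The logarithms of the two error probabilities are of the same order throughout, so tests of a fixed level are not treated. For large deviations in the sample model we need a nonlattice condition.

\smallskip
The proofs combine the usual change of measure with a local limit theorem, obtained by the method of \cite[Ch.~10]{bre}. The new step is the solution of the limiting minimax problem. Its least favourable priors are Gaussian, as they are, for different reasons, in nonparametric detection \cite{er90}. Likelihood fields are controlled by moment and embedding inequalities in the manner of \cite{ib}. The construction of an estimator from nested tests goes back to Huber \cite{hu}.

\smallskip
Positive constants in estimates are denoted by $c$ and $C$, and $a\sim b$ means $a/b\to1$. A prime denotes transposition, $\Id$ is the identity matrix, and $\succeq$, $\succ$ refer to the order of symmetric matrices. The standard normal distribution function is $\Phi$, and $\chi(\cdot)$ is the indicator of an event. An empty determinant equals one.

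\section{Sharp asymptotics of minimax risks}

\subsection{Models, closest pairs and the constant $K$}
Let $\Theta\subset R^d$ be a bounded open convex set containing zero. We observe either a process
$$
dY(t)=S_\theta(t)\,dt+\epsilon\,d\mathbf w(t),\qquad t\in(0,1),
$$
where $d\mathbf w$ is Gaussian white noise, or $n$ independent variables with density $f_\theta$. In the first case we put $n=\epsilon^{-2}$. For disjoint compact sets $V_0,V_1\subset\Theta$, we test
$$
H_0:\theta\in uV_0\qquad\text{versus}\qquad H_1:\theta\in uV_1 .
$$
Either $u=1$ (large deviations) or $u\to0$ (moderate deviations). In both cases $N=nu^2\to\infty$.

\smallskip
{\bf A1}. In the signal model, $\theta\mapsto S_\theta$ is an injective $C^3$ map into $L_2(0,1)$. In the sample model, the densities are positive and define distinct laws, and $\ln f_\theta$ is $C^3$ in $\theta$. Its derivatives of orders $1,2,3$ are bounded by a function $b$ such that $\sup_\theta\int e^{cb}f_\theta<\infty$ for some $c>0$. If $u\to0$, the Fisher information matrix $I(0)$ is positive definite.

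\smallskip
Let $p_v$ be the density of all the data for $\theta=uv$. Let $g_v$ be the density in the \emph{limit model}. If $u=1$, this is the model itself with $n=1$. If $u\to0$, it is the Gaussian model with mean $I^{1/2}(0)v$ and covariance $\Id$. Fix a sequence $\tau_N\to\tau\in R$ and put
\begin{align*}
\psi_N(t,v,w)&=\frac1N\ln\int p_v^{1-t}p_w^t,&
\cE_N(v,w)&=-\min_{0\le t\le1}\{(1-t)\tau_N+\psi_N(t,v,w)\},\\
\psi(t,v,w)&=\ln\int g_v^{1-t}g_w^t,&
\cE(v,w)&=-\min_{0\le t\le1}\{(1-t)\tau+\psi(t,v,w)\}.
\end{align*}
For $\tau=0$, the function $\cE$ is the Chernoff information. The minimum points of $\cE$ on $V_0\times V_1$ are called \emph{closest pairs}, and $\cC$ is the set of them.

A closest pair $(v_0,v_1)$ is \emph{regular} if the following holds.
\begin{itemize}
\item[(a)] The minimum in $t$ is attained at $s\in(0,1)$, and the law of $\ln(g_{v_1}/g_{v_0})$ is not concentrated on a shifted lattice. The latter is automatic if the limit model is Gaussian.
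\item[(b)] For $i=0,1$, a neighbourhood of $v_i$ in $V_i$ is the image of a neighbourhood of zero in $R^{k_i}\times[0,\infty)^{l_i}$ under a $C^3$ embedding that sends $0$ to $v_i$. Here $k_i,l_i\ge0$. We denote the coordinates by $(x_i,z_i)$ and call the set $z_i=0$ the \emph{face}.
\item[(c)] At the pair, the derivatives of $\cE$ in all $z$-coordinates are positive, and $\partial^2_{x_0}\cE\succ0$, $\partial^2_{x_1}\cE\succ0$.
\end{itemize}
A regular pair is \emph{nondegenerate} if the full Hessian of $\cE$ in $x=(x_0,x_1)$ is positive definite.

\smallskip
{\bf A2}. All closest pairs are regular, and no two of them have a common point.

\smallskip
The set $\cC$ may be a continuum, as often happens in the presence of nuisance parameters.

Fix a regular pair and put $s_0=1-s$, $s_1=s$. Let $\mathbf R$ be the law with density proportional to $g_{v_0}^{s_0}g_{v_1}^{s_1}$. Define
$$
\sigma^2=\mathbf{Var}_{\mathbf R}\ln(g_{v_1}/g_{v_0}),\qquad J_i=-\E_{\mathbf R}\,\partial^2_{x_i}\ln g_{v_i}.
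$$
Let $\Sigma$ be the residual covariance matrix, under $\mathbf R$, of the vector $(\partial_{x_0}\ln g_{v_0},\partial_{x_1}\ln g_{v_1})$ after linear regression on $\ln(g_{v_1}/g_{v_0})$. Write $\Sigma=A'A$ with $A=(A_0\ A_1)$, where $A_i$ has $k_i$ columns. Put
$$
M_i=A_iJ_i^{-1}A_i',\qquad D=\Id-s_0M_0-s_1M_1,
$$
and define
\begin{equation}\label{K}
K=\min\bigl\{(\det W_0)^{-s_0/2}(\det W_1)^{-s_1/2}:\ W_i\succeq M_i,\ s_0W_0+s_1W_1=\Id\bigr\}.
\end{equation}
By Lemma \ref{l1}, $K$ is finite, is continuous on $\cC$, and depends neither on the coordinates nor on the factorization. Since $\ln\det$ is strictly concave, $K\ge1$, with equality if and only if $M_0\preceq\Id$ and $M_1\preceq\Id$. Finally, put
$$
\kappa=\frac{K}{\sigma\,s^{1-s}(1-s)^{s}} .
$$

\subsection{Sharp asymptotics in hypothesis testing}
For a test $\varphi$, let $\alpha(\varphi)$ and $\beta(\varphi)$ be the suprema of its error probabilities over $H_0$ and $H_1$ respectively.

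\begin{theorem}\label{t1}
Assume {\rm A1} and {\rm A2}. Extend $\kappa$ from $\cC$ to a positive continuous function on $V_0\times V_1$ in any way. Then
\begin{equation}\label{main}
\inf_\varphi\max\{e^{N\tau_N}\alpha(\varphi),\beta(\varphi)\}\sim\frac1{\sqrt{2\pi N}}\max_{V_0\times V_1}\kappa\,e^{-N\cE_N}.
\end{equation}
If $u=1$ and $\tau_N=\tau$, the right-hand side is equivalent to $(2\pi n)^{-1/2}e^{-n\min\cE}\max_{\cC}\kappa$.
\end{theorem}

For two simple hypotheses $K=1$, and \eqref{main} reduces to the Bahadur--Rao formula.

Suppose now that there is only one closest pair and that it is nondegenerate. For large $N$, the function $\cE_N$ has a unique minimum point $(v_{0N},v_{1N})$, which lies on the faces. Let $\alpha_N^*,\beta_N^*$ be the errors of the test $\chi(p_{v_{1N}}>e^{N\tau_N}p_{v_{0N}})$ at these two points. Put
$$
\bar p_i=\max_{v\in V_i}p_v,\qquad \Lambda=\ln(\bar p_1/\bar p_0)-N\tau_N,\qquad U_{iN}=N^{-1/2}\partial_{x_i}\ln p_{v_{iN}},
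$$
and $U_N=(U_{0N},U_{1N})$. Choose $A$ of full row rank and put $Z_N=(AA')^{-1}AU_N$. Denote by $[\,\cdot\,]_T$ truncation to the interval $[-T,T]$.

\begin{theorem}\label{t2}
Assume {\rm A1}. Let the closest pair be unique and nondegenerate.

{\rm(i)} If $\alpha(\varphi_N)\le\alpha_N^*(1+o(1))$, then $\beta(\varphi_N)\ge K^{1/s}\beta_N^*(1+o(1))$.

{\rm(ii)} Let $(W_0,W_1)$ be the minimizer in \eqref{K}, and let $T_N\to\infty$ slowly enough. The test that rejects $H_0$ when
\begin{equation}\label{test}
\Lambda>\Bigl[\tfrac12Z_N'(W_0-M_0-W_1+M_1)Z_N-\tfrac1{2s}\ln\det W_0\Bigr]_{T_N}
\end{equation}
has $\alpha\sim\alpha_N^*$ and $\beta\sim K^{1/s}\beta_N^*$.

{\rm(iii)} Any likelihood ratio test $\chi(\Lambda>c_N)$ with $\alpha\sim\alpha_N^*$ has $\beta\sim K_{LR}^{1/s}\beta_N^*$, where
$$
K_{LR}=\det(M_0+D)^{-s_0/2}\det(M_1+D)^{-s_1/2}.
$$
We have $K_{LR}=K$ if and only if $M_0=M_1$.
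\end{theorem}

Every sequence of levels with $-N^{-1}\ln\alpha_N\to\tau+\min\cE$ is equivalent to $\alpha_N^*$ for some $\tau_N\to\tau$. This follows from \eqref{BR} below, since $\tau+\min\cE$ is continuous and locally strictly increasing in $\tau$.

A simple hypothesis often has several closest alternatives, for instance when the alternative is the exterior of a centrally symmetric set. Then A2 fails, and the contributions add up.

\begin{theorem}\label{t3}
Assume {\rm A1}. Let $V_0$ be a point and let all closest pairs be regular. Then there are finitely many of them. Mark by $(j)$ the quantities of Theorem {\rm\ref{t2}} computed near the $j$-th pair, and put $\beta_N=\max_j\beta_N^{*(j)}$. Then
$$
\inf\{\alpha(\varphi):\beta(\varphi)\le\beta_N\}\sim\sum_j\alpha_N^{*(j)}\Bigl(K^{(j)}\bigl(\beta_N^{*(j)}/\beta_N\bigr)^{s^{(j)}}\Bigr)^{1/(1-s^{(j)})}.
$$
\end{theorem}

\subsection{Geometric form of the constant for a signal in white noise}
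In the signal model, the closest pairs minimize the $L_2$ distance between the signals. Let $\Delta_\epsilon$ be the distance between the two sets of signals. Let $\alpha_\epsilon=\Phi(-z_\epsilon)$ with $\epsilon z_\epsilon/\Delta_\epsilon\to s\in(0,1)$. Under the assumptions of Theorem \ref{t2}, the minimax type II error at level $\alpha_\epsilon$ is
$$
K^{1/s}\,\Phi(z_\epsilon-\Delta_\epsilon/\epsilon)(1+o(1)).
$$
This is the multidimensional counterpart of the sharp bound for tests in \cite{er13}. It holds in the whole zone $\epsilon=o(u)$, $u\to0$, and also for $u=1$.

To describe $K$, consider the images of the faces under $S$. If $u\to0$, in either model, use the map $v\mapsto I^{1/2}(0)v$ instead. Let $\Delta$ be the distance between the images of $v_0$ and $v_1$. Let $\Pi_i$ be the projection on the tangent space of the $i$-th image, and let $B_i$ be its second fundamental form in the direction of the other point. On the sum of the two tangent spaces,
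$$
M_0=(\Id-s\Delta B_0)^{-1}\Pi_0,\qquad M_1=(\Id-(1-s)\Delta B_1)^{-1}\Pi_1 .
$$
Thus $K=1$ exactly when $B_0\preceq0$ and $B_1\preceq0$, that is, when neither face bends towards the other.

If $M_0$ and $M_1$ commute, \eqref{K} splits into scalar problems. For a simple hypothesis, with eigenvalues $b_j<1/\Delta$ of $B_1$, we get
$$
K=\prod_{j:\,b_j>0}\frac{(1-(1-s)\Delta b_j)^{1/2}}{(1-\Delta b_j)^{(1-s)/2}},
$$
which can be arbitrarily large. For concentric spheres of radii $r_0,r_1>0$ in $R^d$ we have $D=0$ and
$$
K=\bigl((s_0r_0+s_1r_1)\,r_0^{-s_0}r_1^{-s_1}\bigr)^{(d-1)/2},
$$
in agreement with the tails of the noncentral chi-squared law.

\subsection{Sharp asymptotics for confidence intervals of fixed length}
Let $u=1$ and $\tau_N=0$. Let $V\subset\Theta$ be compact, let $F:\Theta\to R$ be a $C^3$ function, and let $r>0$. Put
$$
V_0(a)=\{v\in V:F(v)\le a-r\},\qquad V_1(a)=\{v\in V:F(v)\ge a+r\}.
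$$

{\bf A3}. The function $\cE$ has a unique minimum point $(v_0,v_1)$ on the set $\{(v,w)\in V^2:F(w)-F(v)\ge2r\}$. Both $v_i$ are interior points of $V$, and $\nabla F(v_i)\ne0$. For some $a^*$ we have $F(v_0)=a^*-r$ and $F(v_1)=a^*+r$. The pair is nondegenerate for the hypotheses $V_0(a^*)$, $V_1(a^*)$.

\begin{theorem}\label{t4}
Assume {\rm A1} and {\rm A3}. Then
$$
\inf_{\widehat F}\sup_{\theta\in V}\mathbf P_\theta(|\widehat F-F(\theta)|>r)\sim\frac{\kappa}{\sqrt{2\pi n}}\,e^{-n\cE(v_0,v_1)} .
$$
In the signal model, the right-hand side is equivalent to $K\,\Phi(-\|S_{v_1}-S_{v_0}\|/(2\epsilon))$.
\end{theorem}

\section{Proofs of Theorems \ref{t1}, \ref{t2} and \ref{t3}}
We first solve a Gaussian minimax problem and then reduce the testing problem to it. The two hypotheses play symmetric roles. Estimates proved for $H_0$ will be used for $H_1$ without further comment.

\subsection{The Gaussian problem}
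Fix a regular pair. Let $Z$ be a standard Gaussian vector, and put
$$
U=(U_0,U_1)=A'Z,\qquad q_i=\tfrac12U_i'J_i^{-1}U_i=\tfrac12Z'M_iZ,\qquad L_i(h)=e^{h'U_i-h'J_ih/2}.
$$
For a function $\gamma$ of $Z$, define
$$
\cA_0(\gamma,h)=\E\,L_0(h)e^{-s_1(q_0-q_1+\gamma)},\qquad
\cA_1(\gamma,h)=\E\,L_1(h)e^{s_0(q_0-q_1+\gamma)},
$$
and $\cA_i(\gamma)=\sup_h\cA_i(\gamma,h)$. Write $J=\mathrm{diag}(J_0,J_1)$ and $\bs=\mathrm{diag}(s_0\Id,s_1\Id)$.

\begin{lemma}\label{l1}
{\rm(i)} We have $J_i\succ0$, $s_iM_i\prec\Id$ and $D\succeq0$. For a nondegenerate pair, $D\succ0$. The feasible points of \eqref{K} are
\begin{equation}\label{param}
W_0=M_0+D^{1/2}(\Id+s_1G)D^{1/2},\qquad W_1=M_1+D^{1/2}(\Id-s_0G)D^{1/2},
\end{equation}
where $-\Id/s_1\preceq G\preceq\Id/s_0$. They are positive definite if these inequalities are strict. The minimizer $(W_0,W_1)$ is unique. The constant $K$ is finite, depends neither on the coordinates nor on $A$, and is continuous in $(s,J,\Sigma)$.

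{\rm(ii)} If the matrices \eqref{param} are positive definite and $\gamma=c+\frac12Z'D^{1/2}GD^{1/2}Z$ with $c\in R$, then
\begin{equation}\label{A}
\cA_0(\gamma)=e^{-s_1c}(\det W_0)^{-1/2},\qquad\cA_1(\gamma)=e^{s_0c}(\det W_1)^{-1/2}.
\end{equation}

{\rm(iii)} For every $\eta>0$ there are centred Gaussian laws $\pi_0,\pi_1$, possibly singular, such that
$$
\E\Bigl(\int L_0\,d\pi_0\Bigr)^{s_0}\Bigl(\int L_1\,d\pi_1\Bigr)^{s_1}\ge K-\eta .
$$
\end{lemma}

\begin{proof}
(i) At the pair, $0=\partial_{x_i}\cE=-s_i\E_{\mathbf R}\partial_{x_i}\ln g_{v_i}$. Differentiating once more gives
\begin{equation}\label{hess}
\partial_x^2\cE=-\psi_{xx}+\psi_{xt}\psi_{tx}/\psi_{tt}=\bs J-\bs\Sigma\bs .
\end{equation}
Its diagonal blocks are positive definite, so $J_i\succ s_iA_i'A_i$. This gives $J_i\succ0$ and $s_iM_i\prec\Id$. The whole matrix is positive semidefinite, which means that $\|A\bs^{1/2}J^{-1/2}\|\le1$, that is, $D\succeq0$. For a nondegenerate pair the last two inequalities are strict.

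The constraints in \eqref{K} say that the matrices $s_i(W_i-M_i)$ are positive semidefinite with sum $D$. This gives \eqref{param}, and $G$ may be taken to vanish on $\ker D$. If the inequalities for $G$ are strict, then
$$
W_0\succeq c(s_0M_0+D)=c(\Id-s_1M_1)\succ0,
$$
and similarly $W_1\succ0$. Hence $K<\infty$. Uniqueness follows from strict concavity of $\ln\det$.

A change of coordinates replaces $A_i,J_i$ by $A_iC_i$, $C_i'J_iC_i$ with invertible $C_i$, so it does not change $M_i$. Two factorizations of $\Sigma$ differ by an isometry of the column spaces. The reflection in the column space of $A$ preserves the problem \eqref{K}. The unique minimizer therefore commutes with it, and so equals $(\Id,\Id)$ on the orthogonal complement. Thus $K$ does not depend on $A$. Continuity follows from \eqref{param} with $A=\Sigma^{1/2}$.

(ii) We have $q_0-q_1+\gamma=c+\frac12Z'(W_0-W_1)Z$ and $\Id+s_1(W_0-W_1)=W_0$. Therefore
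$$
\cA_0(\gamma,h)=e^{-s_1c}(\det W_0)^{-1/2}\exp\{\tfrac12h'(A_0'W_0^{-1}A_0-J_0)h\}.
$$
By the Schur complement criterion, $W_0\succeq M_0$ is equivalent to $A_0'W_0^{-1}A_0\preceq J_0$. So the supremum is attained at $h=0$. The same argument applies to $\cA_1$.

(iii) First let $D\succ0$. The point $G=0$ is then strictly feasible. The Kuhn--Tucker conditions for maximizing $\sum s_i\ln\det W_i$ give matrices $\Gamma_i\succeq0$ with
$$
W_0^{-1}+\Gamma_0=W_1^{-1}+\Gamma_1=:\Gamma,\qquad(W_i-M_i)\Gamma_i=0 .
$$
Let $X_i$ be a centred Gaussian vector with covariance $\Gamma_i$, and let $\pi_i$ be the law of $h=J_i^{-1}A_i'X_i$. Since $M_iX_i=W_iX_i$,
$$
L_i(h)\,e^{-Z'W_iZ/2}=e^{-(Z-X_i)'W_i(Z-X_i)/2}.
$$
Averaging over $X_i$, we obtain
$$
e^{-Z'W_iZ/2}\int L_i\,d\pi_i=(\det W_i\det\Gamma)^{-1/2}e^{-Z'\Gamma^{-1}Z/2}.
$$
Raise these two identities to the powers $s_i$, multiply them, and integrate in $Z$. As $s_0W_0+s_1W_1=\Id$, the expectation in (iii) equals $K$.

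In general, replace $J$ by $J+\eta_1\Id$ with $\eta_1>0$. This decreases $L_i$ and makes $D\succ0$. By continuity it changes $K$ by less than $\eta$ if $\eta_1$ is small.
\end{proof}

We shall also use the bounds
\begin{equation}\label{trunc}
\cA_0([\gamma]_T)\le\cA_0(\gamma)+e^{-s_1T}\cA_0(0),\qquad
\cA_1([\gamma]_T)\le\cA_1(\gamma)+e^{-s_0T}\cA_1(0).
\end{equation}
They follow from $e^{-s_1[\gamma]_T}\le e^{-s_1\gamma}+e^{-s_1T}$ and its analogue. By \eqref{A}, $\cA_i(0)=\det(M_i+D)^{-1/2}$.

\subsection{Estimates for the likelihood}
Fix a convex body $\Theta_*\subset\Theta$ that contains zero and the parameter sets in its interior. Put $\ell(v)=\ln p_v$. Let $\mathbf R_{t,v,w}$ be the law with density proportional to $p_v^{1-t}p_w^t$.

\begin{lemma}\label{l2}
The following holds under $\mathbf R_{t,v,w}$, uniformly in $t\in[0,1]$ and $v,w,a,\tilde a\in\Theta_*$.

{\rm(i)} The quantities $N^{-1}\E\nabla\ell(a)$, $N^{-1}\E\nabla^2\ell(a)$ and $N^{-1}\mathbf{Cov}(\nabla\ell(a),\nabla\ell(\tilde a))$ converge to their values in the limit model. The first two are Lipschitz in $(t,v,w,a)$, uniformly in $N$.

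{\rm(ii)} For $\xi=N^{-1/2}(\ell-\E\ell)$, every moment of $\sup_{\Theta_*}(|\nabla\xi|+|\nabla^2\xi|)$ is bounded.
\end{lemma}

\begin{proof}
In the signal model, $\mathbf R_{t,v,w}$ is the law corresponding to the signal $(1-t)S_{uv}+tS_{uw}$, and (i) follows from Taylor's formula.

In the sample model, the observations remain independent under $\mathbf R_{t,v,w}$. Their density is at most $C(f_{uv}+f_{uw})$, so $b$ has a uniformly bounded exponential moment. Let $\phi_k(t,\theta_1,\theta_2,\theta_3)$ be the mean of $\nabla^k\ln f_{\theta_3}$ under the density proportional to $f_{\theta_1}^{1-t}f_{\theta_2}^t$. Then
$$
N^{-1}\E\nabla^k\ell(a)=u^{k-2}\phi_k(t,uv,uw,ua),\qquad k=1,2.
$$
By A1, the functions $\phi_1$, $\partial_t\phi_1$, $\phi_2$ are $C^1$, and the covariance of the scores is continuous. This settles the case $u=1$. For $u\to0$, note also that $\phi_1(t,0,0,0)=0$ for all $t$, that the differential of $\phi_1$ there is $I(0)((1-t)\theta_1+t\theta_2-\theta_3)$, and that $\phi_2(t,0,0,0)=-I(0)$.

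For $k=1,2,3$, the vector $\nabla^k\xi(a)$ is either Gaussian with bounded covariance, or $n^{-1/2}$ times a sum of independent centred vectors bounded by $C(1+b)$. So all its moments are bounded. Morrey's inequality, with an exponent greater than $d$, gives (ii). In the signal model it also gives a $C^2$ version of $\ell$, which is the one we use.
\end{proof}

The first and second derivatives of $\psi_N$ are expressed through the quantities in (i), and $\psi_N(0,v,w)=0$. Hence $\psi_N\to\psi$ in $C^2$. It follows that $\cE_N\to\cE$ uniformly, and in $C^2$ near a regular pair. Near such a pair, the minimizing value $t_N(v,w)$ of $t$ is uniformly Lipschitz.

\begin{lemma}\label{l3}
For $v\in V_0$, a nonempty set $B\subset V_1$ and an event $\Omega$,
$$
\int_\Omega\min\Bigl(e^{N\tau_N}p_v,\sup_{w\in B}p_w\Bigr)\le CN^d\sup_{w\in B}\ \sup_{|\tilde w-w|\le1/N}e^{-N\cE_N(v,w)}\,\mathbf R_{t_N(v,w),v,\tilde w}(\Omega)^{1/2}.
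$$
\end{lemma}

\begin{proof}
Cover $B$ by $O(N^d)$ balls of radius $1/N$ with centres in $B$. On the ball with centre $w$, put $t=t_N(v,w)$ and $\Psi(\tilde w)=(e^{N\tau_N}p_v)^{1-t}p_{\tilde w}^t$. The integrand is at most the sum of $\sup\Psi$ over the balls.

Apply Morrey's inequality to $\Psi^{1/k}$ with $k>d$. It shows that $\sup\Psi$ is at most $C$ times the average of $\Psi\,(1+|\nabla\ell/N|^k)$ over the ball. Now $\Psi(\tilde w)$ is a multiple of the density of $\mathbf R_{t,v,\tilde w}$. The factor is at most $Ce^{-N\cE_N(v,w)}$, because $\psi_N$ is uniformly Lipschitz. The Cauchy--Schwarz inequality and Lemma \ref{l2} complete the proof.
\end{proof}

\subsection{Local analysis}
Assume A2. A \emph{base sequence} is a sequence of pairs $(v_{0N},v_{1N})$ that converges to a closest pair $(v_0,v_1)$, lies on its faces, and satisfies
$$
\sqrt N\,\partial_x\cE_N(v_{0N},v_{1N})\to0 .
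$$
Fix such a sequence and move the origins of the coordinates to $v_{iN}$. For $v\in V_i$, put $\delta_i(v)=|x_i|^2+|z_i|$ in a small fixed neighbourhood of $v_i$, and $\delta_i(v)=1$ elsewhere. Write $\cE_N^0=\cE_N(v_{0N},v_{1N})$. If $\delta_0(v)=O(1/N)$, then
\begin{equation}\label{growth}
\cE_N(v,w)\ge\cE_N^0+c\,\delta_1(w)-C/N,\qquad w\in V_1 .
\end{equation}
Near $v_1$ this follows from Taylor's formula and condition (c). Away from $v_1$ it holds because $v_1$ is the only minimum point of $\cE(v_0,\cdot)$.

Put $s_N=t_N(v_{0N},v_{1N})$ and $\mathbf R_N=\mathbf R_{s_N,v_{0N},v_{1N}}$, and let
$$
y=\ell(v_{1N})-\ell(v_{0N})-N\tau_N,\qquad m=N^{-1}\E_{\mathbf R_N}\ell,\qquad\rho_N=\frac{e^{-N\cE_N^0}}{\sigma\sqrt{2\pi N}} .
$$
Then $\E_{\mathbf R_N}y=0$. Writing $\mathbf P_v$ for the law with density $p_v$, we have
\begin{equation}\label{tilt}
e^{N\tau_N}d\mathbf P_{v_{0N}}=e^{-N\cE_N^0-s_Ny}\,d\mathbf R_N,\qquad
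d\mathbf P_{v_{1N}}=e^{-N\cE_N^0+(1-s_N)y}\,d\mathbf R_N .
\end{equation}

Define $U_N$ as in Section 2. At the base pair, the gradients of $\cE_N$ in its two arguments are $-(1-s_N)\nabla m(v_{0N})$ and $-s_N\nabla m(v_{1N})$. So $\E_{\mathbf R_N}U_N\to0$, and the $z$-derivatives of $m$ are at most $-c$ near $v_i$. Let $J_{iN}=-\partial_{x_i}^2m(v_{iN})$, and let $\Sigma_N$ be the residual covariance of $U_N$ after regression on $y$. By Lemma \ref{l2},
$$
J_{iN}\to J_i,\qquad\Sigma_N\to\Sigma,\qquad N^{-1}\mathbf{Var}_{\mathbf R_N}y\to\sigma^2 .
$$
With $\xi=N^{-1/2}(\ell-Nm)$, define
$$
\Omega_N=\Bigl\{\sup_{\Theta_*}(|\nabla\xi|+|\nabla^2\xi|)\le N^{1/10}\Bigr\},\qquad
\Omega_{N,L}=\Omega_N\cap\{|y|+|U_N|\le L\}.
$$
By Lemma \ref{l2}, $\mathbf R_N(\Omega_N^c)$ decreases faster than any power of $N$. On $\Omega_N$ we have $|U_N|\le CN^{1/10}$.

\begin{lemma}\label{l4}
The following holds uniformly on $\Omega_N$. If $v\in V_i$, $\delta_i(v)\le N^{-7/10}$ and $h=\sqrt N\,x_i$, then
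\begin{equation}\label{exp}
\ell(v)-\ell(v_{iN})\le h'U_{iN}-\tfrac12h'J_{iN}h+o(1),
\end{equation}
with equality on the face. Any maximizer $\widehat v_i$ of $\ell$ on $V_i$ lies on the face and has $h=J_{iN}^{-1}U_{iN}+o(1)$. Moreover,
$$
\ln\bar p_i=\ell(v_{iN})+q_{iN}+o(1),\qquad q_{iN}=\tfrac12U_{iN}'J_{iN}^{-1}U_{iN}.
$$
\end{lemma}

\begin{proof}
In the indicated region the $z$-derivatives of $\ell$ are at most $-cN$. On the face, $N^{-1}\partial^2_{x_i}\ell=-J_{iN}+O(N^{-7/20})$, while $|h|^2\le N^{3/10}$. This proves \eqref{exp}.

Now let $w\in V_1$, $\delta_1(w)>N^{-7/10}$ and $t=t_N(v_{0N},w)$. By \eqref{tilt} and Jensen's inequality,
\begin{align*}
e^{-N\cE_N(v_{0N},w)}&=e^{-N\cE_N^0}\,\E_{\mathbf R_N}e^{(t-s_N)y+t(\ell(w)-\ell(v_{1N}))}\\
&\ge e^{-N\cE_N^0+tN(m(w)-m(v_{1N}))}.
\end{align*}
Together with \eqref{growth}, this gives $m(w)-m(v_{1N})\le-c\delta_1(w)$. Hence
$$
\ell(w)-\ell(v_{1N})\le-cN\delta_1(w)+CN^{3/5}\delta_1^{1/2}(w)<0 .
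$$
So the maximum is attained in the region where \eqref{exp} holds. That region contains the point $h=J_{iN}^{-1}U_{iN}$, and the remaining assertions follow.
\end{proof}

Let $\mu_N$ be the law of $(y,U_N)$ under $\mathbf R_N$, multiplied by $\sigma\sqrt{2\pi N}$.

\begin{lemma}\label{l5}
The measures $\mu_N$ converge vaguely to the product of Lebesgue measure and the law of $U$. For $|\lambda|\le N^{1/6}$ and $|k|\le N^{1/3}$,
\begin{equation}\label{tail}
\int_{k\le y\le k+1}e^{\lambda'U}\,d\mu_N\le C\exp\{\tfrac12\lambda'\Sigma_N\lambda+|\lambda|\}.
\end{equation}
\end{lemma}

\begin{proof}
In the signal model $(y,U_N)$ is Gaussian, and both assertions are immediate. In the sample model, $(y/\sqrt N,U_N-\E U_N)$ is $n^{-1/2}$ times a sum of independent identically distributed centred vectors bounded by $C(1+b)$.

Let $\phi$ be a continuous integrable function whose Fourier transform $\widehat\phi$ has compact support. For fixed $\lambda$,
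$$
\sqrt N\,\E\,\phi(y)e^{i\lambda'U_N}=\frac1{2\pi}\int\widehat\phi(\omega/\sqrt N)\,\E e^{i\omega y/\sqrt N+i\lambda'U_N}\,d\omega .
$$
The expectation on the right converges pointwise by the central limit theorem. By Taylor's formula, its modulus is at most $Ce^{-c\omega^2}$ for $|\omega|\le c\sqrt n$. If $u\to0$, this covers the whole range of integration. If $u=1$, the modulus is at most $e^{-cn}$ on the rest of the range, because the law of a summand of $y$ converges to a nonlattice law. Hence
$$
\int\phi(y)e^{i\lambda'U}d\mu_N\to e^{-\lambda'\Sigma\lambda/2}\int\phi(y)\,dy .
$$
Apply this to $\phi(y)=e^{iay}\phi_0(y)$, where $\phi_0(y)=y^{-2}(\sin^2y+\sin^2\pi y)>0$. By the continuity theorem, the finite measures $\phi_0(y)\mu_N$ converge weakly. This gives the vague convergence.

Let $U_N^\perp$ be the centred residual of $U_N$ after regression on $y$. On the strip in \eqref{tail}, $\lambda'U_N\le\lambda'U_N^\perp+|\lambda|+C$. Also,
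$$
\ln\E e^{\lambda'U_N^\perp}=\tfrac12\lambda'\Sigma_N\lambda+O(|\lambda|^3n^{-1/2}),
$$
and the remainder is bounded because $n\ge N$. After tilting by $e^{\lambda'U_N^\perp}$, the summands remain independent, their variances have the same limit, and their third moments are bounded. By the Berry--Esseen inequality, the tilted probability of the strip is $O(N^{-1/2})$. This proves \eqref{tail}.
\end{proof}

\begin{lemma}\label{l6}
Let $v_N\in V_0$, $\delta_0(v_N)=O(1/N)$, and $\Xi=\min(e^{N\tau_N}p_{v_N},\bar p_1)$.

{\rm(i)} We have $\int\Xi=O(\rho_N)$ and $\lim_{L\to\infty}\limsup_N\rho_N^{-1}\int_{\Omega_{N,L}^c}\Xi=0$.

{\rm(ii)} Let $\varphi_N=\chi(\Lambda>\widehat\gamma_N)$, where the statistics $\widehat\gamma_N$ are uniformly bounded. Suppose that $\widehat\gamma_N=\gamma(U_N)+o(1)$ uniformly on each $\Omega_{N,L}$, with $\gamma$ bounded and continuous. If $\sqrt N\,x_0(v_N)\to h$, then
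$$
e^{N\tau_N}\E_{v_N}\varphi_N\le\rho_N\bigl(\cA_0(\gamma,h)/s_1+o(1)\bigr),
$$
with equality if $v_N$ lies on the face. The analogous bound for the type II error is $\rho_N(\cA_1(\gamma,h)/s_0+o(1))$.

{\rm(iii)} For any tests $\varphi_N$ and any $c\in R$,
\begin{equation}\label{low}
\liminf\rho_N^{-1}\bigl(e^{c+N\tau_N}\alpha(\varphi_N)+\beta(\varphi_N)\bigr)\ge\frac{Ke^{s_0c}}{s_0s_1}.
\end{equation}
This remains true if the errors are counted only on $\Omega_N$ and only at points of the faces.
\end{lemma}

\begin{proof}
(i) On $\Omega_N^c$ we use Lemma \ref{l3} and \eqref{growth}. The points $w$ with $\delta_1(w)\ge N^{-9/10}$ contribute at most $CN^d\exp\{-N\cE_N^0-cN^{1/10}\}$. For the other points, the parameters of the law in Lemma \ref{l3} differ from those of $\mathbf R_N$ by $O(N^{-9/20})$. By Lemma \ref{l2}(i), this changes the centring of $\nabla\xi$ and $\nabla^2\xi$ by $O(N^{1/20})$. By Lemma \ref{l2}(ii), the probability of $\Omega_N^c$ under that law decreases faster than any power of $N$. Hence $\int_{\Omega_N^c}\Xi=o(\rho_N)$.

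On $\Omega_N$, by \eqref{tilt} and Lemma \ref{l4}, the density of $e^{N\cE_N^0}\Xi$ with respect to $\mathbf R_N$ is at most
\begin{equation}\label{dom}
C\exp\{C|U_{0N}|+s_Nq_{1N}-c|y+q_{1N}|\}\le C_\eta\exp\{\tfrac12|\widetilde U|^2-c|y+q_{1N}|\},
\end{equation}
where $\widetilde U=(\eta U_{0N},\,s_N^{1/2}J_{1N}^{-1/2}U_{1N})$. Since $s_1A_1'A_1\prec J_1$, we can fix $\eta>0$ and $\nu\in(0,1)$ so that the residual covariance of $\widetilde U$ is at most $\nu\Id$ for large $N$.

For $|y|>N^{1/3}-1$, the bound \eqref{dom} is at most $\exp\{-cN^{1/3}\}$, so this region is negligible. Divide the rest into cells in which $y\in[k,k+1]$ and $\widetilde U$ lies in the unit cube centred at an integer point $j$, with $|j|\le CN^{1/10}$. Use \eqref{tail} with $\lambda'U_N=j'\widetilde U/\nu$. It shows that the $\mu_N$-measure of a cell is at most $C\exp\{-|j|^2/(2\nu)+C|j|\}$. The contribution of the cell to $\rho_N^{-1}\int\Xi$ is therefore at most
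$$
C\exp\bigl\{-\tfrac12(\nu^{-1}-1)|j|^2+C|j|-c\,(|k|-C|j|^2-C)_+\bigr\}.
$$
This is summable in $(j,k)$ and does not depend on $N$, which proves (i).

(ii) On the rejection region, $e^{N\tau_N}p_{v_N}\le C\Xi$. By (i), it suffices to integrate over $\Omega_{N,L}$ and then let $L\to\infty$. On $\Omega_{N,L}$ we have $\Lambda=y+q_{1N}-q_{0N}+o(1)$. The graph of a continuous function of $U$ is a null set for the limit of $\mu_N$. By \eqref{tilt}, \eqref{exp} and Lemma \ref{l5}, the upper limit of $\rho_N^{-1}e^{N\tau_N}\E_{v_N}\varphi_N$ is therefore at most
$$
\E\,L_0(h)\int_{y>q_0-q_1+\gamma}e^{-s_1y}\,dy=\cA_0(\gamma,h)/s_1 .
$$
On the face, \eqref{exp} is an equality and this number is the limit.

(iii) Restrict the laws $\pi_i$ of Lemma \ref{l1}(iii) to $|h|\le L$, and carry them to the faces by $x_i=h/\sqrt N$. Call the resulting measures $\pi_{iN}$. The sum of errors in \eqref{low} is at least
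$$
\int_{\Omega_{N,L}}\min\Bigl(e^{c+N\tau_N}\int p_v\,d\pi_{0N},\ \int p_w\,d\pi_{1N}\Bigr).
$$
Divide by $\rho_N$ and apply \eqref{tilt}, \eqref{exp} and Lemma \ref{l5}. Then let $L\to\infty$ by monotone convergence. Since
$$
\int\min(a_0e^{-s_1y},a_1e^{s_0y})\,dy=\frac{a_0^{s_0}a_1^{s_1}}{s_0s_1},
$$
Lemma \ref{l1}(iii) gives \eqref{low}.
\end{proof}

\noindent{\bf Remark.} The proofs of Lemmas \ref{l4}--\ref{l6} use the sets $V_i$ only through the local coordinates, the conditions on the derivatives of $\cE_N$, and \eqref{growth} with its symmetric version. They therefore remain valid in two further cases:
\begin{itemize}
\item $V_i$ is replaced by a single point $v_{iN}\to v_i$, with no coordinates $x_i,z_i$;
\item the constraints $z_i\ge0$ are shifted by $o(1)$, provided that all limit points of the moving sets lie in $V_i$.
\end{itemize}
For two single points, Lemma \ref{l6}(ii) with $\gamma=0$ gives the classical relations
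\begin{equation}\label{BR}
e^{N\tau_N}\alpha_N^*\sim\rho_N/s_1,\qquad\beta_N^*\sim\rho_N/s_0 .
\end{equation}

The next lemma shows that only neighbourhoods of base sequences matter. Put $\cE_N^*=\min_{V_0\times V_1}\cE_N$.

\begin{lemma}\label{l7}
Let $(v_N,w_N)\in V_0\times V_1$ and $e_N=N(\cE_N(v_N,w_N)-\cE_N^*)$.

{\rm(i)} Let $w_N$ minimize $\cE_N(v_N,\cdot)$, and let $e_N\to\infty$. For uniformly bounded $\widehat\gamma_N$,
$$
e^{N\tau_N}\mathbf P_{v_N}(\Lambda>\widehat\gamma_N)=o\bigl(N^{-1/2}e^{-N\cE_N^*}\bigr).
$$

{\rm(ii)} Let $e_N$ be bounded. Along a subsequence, there is a base sequence with $\delta_0(v_N)+\delta_1(w_N)=O(1/N)$ and $\cE_N^0\le\cE_N(v_N,w_N)+o(1/N)$.
\end{lemma}

\begin{proof}
We may assume that the pairs converge.

(i) The left-hand side is at most $C\int\Xi$, with $\Xi$ as in Lemma \ref{l6}. If the limit is not in $\cC$, then $e_N\ge cN$ and Lemma \ref{l3} suffices. Otherwise $w_N$ lies on the face, and $\partial_{x_1}\cE_N(v_N,w_N)=0$. By the Remark, Lemma \ref{l6}(i) applies with $V_0$ replaced by $\{v_N\}$. It gives $\int\Xi=O(N^{-1/2}e^{-N\cE_N^*-e_N})$.

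(ii) The limit is in $\cC$. By condition (c), the $z$-coordinates of the pairs are $O(1/N)$. Let $x_N$ be their $x$-coordinates, and consider on the faces the functions
$$
h\mapsto N\bigl(\cE_N(x_N+h/\sqrt N)-\cE_N^*\bigr).
$$
They are nonnegative and at most $e_N$ at zero, and their Hessians converge locally uniformly to a constant matrix. So their gradients at zero are bounded. A subsequence converges locally in $C^2$ to a nonnegative quadratic polynomial. Such a polynomial has a minimum point $h^*$. The points $x_N+h^*/\sqrt N$ form the required base sequence.
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem \ref{t1}]
Let $(v_N,w_N)$ maximize $\kappa e^{-N\cE_N}$. Then $e_N$ is bounded. From any subsequence, extract a base sequence by Lemma \ref{l7}(ii), and apply \eqref{low} with $e^c=s_0/s_1$. Since $1+e^c=1/s_1$, the left-hand side of \eqref{main} is at least $\sigma\kappa\rho_N(1+o(1))$. This is the lower bound.

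For the upper bound, we correct the threshold of $\Lambda$ by a function of the statistic
$$
\zeta_N=\sqrt N\,\partial_x\cE_N(\widehat v_0,\widehat v_1).
$$
Its definition involves local coordinates but no base sequence. For any base sequence, Lemma \ref{l4} and \eqref{hess} give
$$
\zeta_N=(\bs J-\bs\Sigma\bs)J^{-1}U_N+o(1)\quad\text{on }\Omega_{N,L}.
$$
The corresponding vector in the Gaussian problem is $\zeta=\bs A'DZ$. Thus, for a symmetric matrix $Q$, the function $\gamma=c+\frac12\zeta'Q\zeta$ has the form in Lemma \ref{l1}(ii), with
\begin{equation}\label{GQ}
G=D^{1/2}A\bs\,Q\,\bs A'D^{1/2}.
\end{equation}
If $A$ has full row rank, every symmetric $G$ vanishing on $\ker D$ can be written in this way.

Fix $\eta>0$ and a point of $\cC$. Multiply the optimal $G$ by a number slightly less than one, so that the inequalities for $G$ become strict. Choose $Q$ by \eqref{GQ}, and choose $c$ so that $\cA_0(\gamma)/s_1=\cA_1(\gamma)/s_0$. By \eqref{A} and \eqref{trunc}, we may arrange that
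\begin{equation}\label{goal}
\cA_0([\gamma]_T)/s_1<(1+\eta)\sigma\kappa,\qquad\cA_1([\gamma]_T)/s_0<(1+\eta)\sigma\kappa
\end{equation}
for some $T$.

Nearby points of $\cC$ lie on the same faces. Keep $Q,c,T$ and the coordinates fixed, and compute \eqref{param} and \eqref{GQ} with $A=\Sigma^{1/2}$. Up to an isometry, this choice only extends $G$ by zero at the given point, and it makes all the matrices continuous. Hence \eqref{goal} holds in a neighbourhood of the point in $\cC$.

Cover $\cC$ by finitely many such neighbourhoods. Let $\gamma_j$ be the corresponding truncated functions, and let $\zeta_{Nj}$ be the statistic $\zeta_N$ in the corresponding coordinates. Take continuous functions $\omega_j\ge0$ on $V_0\times V_1$, supported in the coordinate neighbourhoods, that form a partition of unity on $\cC$ subordinate to this cover. Put
$$
\widehat\gamma_N=\sum_j\omega_j(\widehat v_0,\widehat v_1)\,\gamma_j(\zeta_{Nj}),\qquad\varphi_N=\chi(\Lambda>\widehat\gamma_N).
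$$
A change of coordinates on the faces acts linearly on $U$. So, for every base sequence, $\widehat\gamma_N$ satisfies the condition of Lemma \ref{l6}(ii), with a convex combination of functions that obey \eqref{goal} at the limit pair.The functionals $\cA_i$ are convex. By Lemmas \ref{l7} and \ref{l6}(ii), along any sequence of parameters the weighted errors of $\varphi_N$ are therefore at most $1+\eta+o(1)$ times the right-hand side of \eqref{main}. Let $\eta\to0$. The last assertion of the theorem follows from the continuity of $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Take the minimum points of $\cE_N$ as the base sequence. By \eqref{BR}, inequality \eqref{low} reads
\begin{equation}\label{ab}
s_0e^c\,\frac{\alpha(\varphi_N)}{\alpha_N^*}+s_1\frac{\beta(\varphi_N)}{\beta_N^*}\ge Ke^{s_0c}+o(1).
\end{equation}
Taking $e^c=K^{1/s}$ gives (i).

By nondegeneracy, $\cE_N(v,w)\ge\cE_N^*+c(\delta_0(v)+\delta_1(w))$. So Lemmas \ref{l7}(i) and \ref{l6}(ii) show that, for bounded continuous $\gamma$, the test $\chi(\Lambda>\gamma(U_N))$ satisfies
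\begin{equation}\label{err}
\alpha/\alpha_N^*\to\cA_0(\gamma),\qquad\beta/\beta_N^*\to\cA_1(\gamma).
\end{equation}
For the untruncated function in \eqref{test}, formula \eqref{A} gives $\cA_0=1$ and $\cA_1=K^{1/s}$. By \eqref{trunc} and a diagonal argument, the test \eqref{test} has $\alpha\le\alpha_N^*(1+o(1))$ and $\beta\le K^{1/s}\beta_N^*(1+o(1))$. By \eqref{ab}, both are asymptotic equalities. This proves (ii).

For (iii), apply \eqref{err} and \eqref{A} with constant $\gamma$, that is, with $G=0$. Since the errors are monotone in the threshold, $c_N\to-\frac1{2s}\ln\det(M_0+D)$, and the formula for $\beta$ follows. As $D\succ0$, the point $(M_0+D,M_1+D)$ is strictly feasible in \eqref{K}. It is optimal only if it is the optimum $(\Id,\Id)$ of the problem without inequality constraints. This happens exactly when $M_0=M_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Here regular pairs are nondegenerate, hence isolated, hence finite in number. Write $V_1$ as a union of compact sets $V^{(j)}$. Each of them is to contain a relative neighbourhood of the $j$-th closest alternative $w_j$ and no other closest alternative. Theorem \ref{t2} applies to each $V^{(j)}$. Passing to a subsequence, assume that the ratios $\beta_N^{*(j)}/\beta_N$ converge. If the limit is zero, the errors of $\chi(\Lambda>0)$ for $V^{(j)}$ are negligible, and so is the $j$-th term of the sum.

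For every other $j$, use the test \eqref{test} for $V^{(j)}$, with a constant added to the threshold so that its type II error is slightly below $\beta_N$. Reject $H_0$ if at least one of the tests rejects. The type I errors are at worst added, and the type II error is at most the largest one. By \eqref{A}, \eqref{trunc} and \eqref{err}, this gives the upper bound.

For the lower bound, apply \eqref{ab} for each of these $j$, with the type I error counted only on $\Omega_N^{(j)}$, and optimize in $c$. This part of the error is then asymptotically at least the $j$-th term of the sum. It remains to show that the events $\Omega_N^{(j)}$ are disjoint for large $N$.

Suppose that $\Omega_N^{(j)}$ and $\Omega_N^{(k)}$ intersect infinitely often, with $j\ne k$. Then in the limit model each $\ln(g_w/g_{v_0})$ has the same mean under $\mathbf R^{(j)}$ and $\mathbf R^{(k)}$. So does $\ln(d\mathbf R^{(j)}/d\mathbf R^{(k)})$, whence $\mathbf R^{(j)}=\mathbf R^{(k)}$. Therefore
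$$
\ln(g_{w_k}/g_{v_0})=t\ln(g_{w_j}/g_{v_0})-\psi(t,v_0,w_j),\qquad t=s^{(j)}/s^{(k)}>s^{(j)}.
$$
Both logarithms have mean $\tau$ under this common law, so $(1-t)\tau+\psi(t,v_0,w_j)=0$. As a function of $t$, the left-hand side is strictly increasing for $t>s^{(j)}$, where finite, and vanishes at $t=1$. Hence $t=1$ and $g_{w_k}=g_{w_j}$, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{t4}}
Here $N=n$. Near $v_0$ and $v_1$, take coordinates with $z_0=a^*-r-F$ and $z_1=F-a^*-r$.

\smallskip
1. Lower bound. For an estimator $\widehat F$, consider the test $\chi(\widehat F\ge a^*)$. At points of $V$ with $F<a^*-r$ or $F>a^*+r$, its errors do not exceed the noncoverage probability. Since $\mathbf P_v$ is continuous in total variation, the same bound holds on the faces. Now apply Lemma \ref{l6}(iii) with $e^c=s_0/s_1$.

\smallskip
2. Construction of the estimator. Let $\Lambda(a)$ be the statistic $\Lambda$ for $V_0(a)$ and $V_1(a)$, where the maximum over an empty set is zero. By A3, the two sets are never both empty. The function $\Lambda(a)$ is nonincreasing. Put $\widetilde a=\sup\{a:\Lambda(a)>0\}$.

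For $a$ near $a^*$, the sets $V_i(a)$ are given locally by shifted constraints on $z_i$. Their closest pair is unique, and it is $C^1$ in $a$ by the implicit function theorem. Let $U_N(a)$ be the vector $U_N$ at this pair.

Fix $\eta>0$. By \eqref{A} and \eqref{trunc}, there is a bounded continuous function $\gamma$ of $U$ with
$$
\max\{\cA_0(\gamma)/s_1,\ \cA_1(\gamma)/s_0\}<(1+\eta)\sigma\kappa .
$$
Put $\widehat\gamma=\gamma(U_N(\widetilde a))$ if $\widetilde a$ lies in a small fixed neighbourhood of $a^*$, and $\widehat\gamma=0$ otherwise. Define
$$
\widehat F=\sup\{a:\Lambda(a)>\widehat\gamma\}.
$$
Since $\widehat\gamma$ does not depend on $a$, for every $a$ we have
\begin{equation}\label{nest}
\{\widehat F>a\}\subset\{\Lambda(a)>\widehat\gamma\},\qquad\{\widehat F<a\}\subset\{\Lambda(a)\le\widehat\gamma\}.
\end{equation}

\smallskip
3. Reduction to one tail. Let $\theta_N\in V$ converge to $\theta$. By \eqref{nest}, Lemma \ref{l3} and the uniqueness in A3, the probability $\mathbf P_{\theta_N}(\widehat F>F(\theta_N)+r)$ is exponentially smaller than $e^{-n\cE(v_0,v_1)}$ unless $\theta=v_0$. The same holds for $\mathbf P_{\theta_N}(\widehat F<F(\theta_N)-r)$ unless $\theta=v_1$. So only one tail matters. By symmetry, let $\theta=v_0$, and put $a_N=F(\theta_N)+r$. Then $a_N\to a^*$ and $\theta_N\in V_0(a_N)$.

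\smallskip
4. Estimate of this tail. Take the closest pairs of $V_0(a_N)$, $V_1(a_N)$ as the base sequence. By the Remark, Lemmas \ref{l4}--\ref{l6} apply to these moving sets, and hence so does Lemma \ref{l7}(i). We check the condition on $\widehat\gamma$ in Lemma \ref{l6}(ii).

On $\Omega_{N,L}$, the value $\Lambda(a_N)$ is bounded. Increase $a$ by $N^{-3/4}$. Then $\bar p_1$ does not increase. The set $V_0(a)$ now contains the point obtained from $v_{0N}$ by lowering $z_0$ by $N^{-3/4}$. Since $\partial_{z_0}\ell\le-cN$, the value $\ln\bar p_0$ increases by at least $cN^{1/4}-C$. Thus $\Lambda(a_N+N^{-3/4})<0$ for large $N$. In the same way, $\Lambda(a_N-N^{-3/4})>0$. Hence $|\widetilde a-a_N|\le N^{-3/4}$.

The first and second derivatives of $\ell$ are $O(N)$ on $\Omega_N$. It follows that
$$
U_N(\widetilde a)-U_N(a_N)=O(N^{-1/4}),
$$
and so $\widehat\gamma=\gamma(U_N(a_N))+o(1)$ uniformly on $\Omega_{N,L}$.

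Moreover, $\cE_N^0\ge\cE(v_0,v_1)$ by A3. As in \eqref{err}, we obtain
$$
\mathbf P_{\theta_N}(\Lambda(a_N)>\widehat\gamma)\le(1+\eta+o(1))\,\frac{\kappa}{\sqrt{2\pi n}}\,e^{-n\cE(v_0,v_1)} .
$$
Together with \eqref{nest} and step 3, this gives the upper bound as $\eta\to0$.

In the signal model, $s=1/2$, $\sigma=\|S_{v_1}-S_{v_0}\|$ and $\cE(v_0,v_1)=\sigma^2/8$. The last assertion follows from the asymptotics of the normal tail. \qed

\bigskip
\noindent{\bf Abstract.} We find the sharp asymptotics of minimax error probabilities in testing two smooth, not necessarily convex, composite hypotheses. The results cover a signal in Gaussian white noise and a regular independent sample, in the zones of moderate and large deviations, with both errors on the same exponential scale. We assume that the closest pairs of parameters are regular and have no common points, and, for large deviations in a sample, that their log-likelihood ratios are nonlattice. The risk is the two-point bound multiplied by the value of a determinant extremal problem. For a single nondegenerate closest pair, we give an efficient test, a criterion for the efficiency of the likelihood ratio test, and the sharp minimax noncoverage probability of confidence intervals of fixed length.

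\end{document}
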